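# The strongest relevant, rational and invariant generalization of Stable Models for finite normal logic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pinto and Pereira asked which 2-valued models should be added to the stable models so that every normal logic program has a model and the semantics is relevant and cumulative. Adding all classical models is enough, so the real question is how few will do. We answer it under two further requirements. *Invariance* says that adding derivable rules, or unfolding auxiliary atoms that are never negated, changes no conclusion. Dix's *rationality* says that assuming an unrefuted atom retracts no conclusion.

We define the Core semantics, which has all these properties on all ground programs, finite or not. On finite programs it draws every conclusion that any 2-valued or 3-valued semantics with these properties can draw. It also has the fewest models there, among the 2-valued such semantics whose relevance holds model by model. If rationality alone is dropped, no strongest semantics exists. Even then, the finite programs that can be given a single 2-valued model are exactly those with a single Core model. For finite programs, reasoning with the Core semantics lies in the class $S_2^P$.

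## 1 Background

We work with ground programs. A rule with variables stands for its instances, and infinite chains of dependency are allowed.

**Definition 1 (Normal logic program).** A program $P$ consists of a set $A_P$ of atoms and a set of rules
$$a\leftarrow B,\ \mathit{not}\ N,$$
where $a\in A_P$ and $B,N$ are finite subsets of $A_P$. It is *finite* if $A_P$ is. We write $A$ for $A_P$ when $P$ is clear. For $H\subseteq A$, the program $P\cup H$ has the atoms of $H$ as additional facts.

**Definition 2 (Derivable atoms).** For $X,Y\subseteq A$, let $D_P(X,Y)$ be the least superset of $X$ that contains $a$ whenever it contains $B$, for every rule $a\leftarrow B,\mathit{not}\ N$ with $N\cap Y=\emptyset$.

This operator is a closure operator in $X$ and is antitone in $Y$. A set $M$ is a (classical) *model* of $P$ iff $D_P(M,M)=M$. Put $\Gamma(Y)=D_P(\emptyset,Y)$. Then $M$ is a *stable model* [11] iff $\Gamma(M)=M$.

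**Definition 3 (Intervals).** For $T\subseteq U\subseteq A$, the *interval* $[T,U]$ is $\{X:T\subseteq X\subseteq U\}$. A literal is *true* (*false*) in an interval if it is true (false) in all its members. The interval is a *3-valued model* of $P$ if every rule whose body literals are all true has a true head, and every rule with a false head has a false body literal.

Intervals are thus 3-valued interpretations, and smaller intervals carry more information. We identify $M$ with $[M,M]$, and write $[T,U]|_V$ for $[T\cap V,U\cap V]$. The *Well-Founded Model* (WFM) is $[T_w,U_w]$, where $T_w$ is the least fixed point of $\Gamma^2$ and $U_w=\Gamma(T_w)$ [16].

**Definition 4 (Relevant part).** A set $V\subseteq A$ is *self-contained* if every rule with head in $V$ has all its atoms in $V$. These rules form the program $P_V$, whose set of atoms is $V$.

## 2 Motivation

Which models are missing from the Stable Models semantics? Pinto and Pereira [12] argued that enough should be added to secure model existence, relevance and cumulativity. They proposed the Minimal Hypotheses (MH) semantics for this purpose. Abrantes and Pereira [1] later showed that MH is neither relevant nor cumulative.

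The three properties are easy to obtain by accepting every classical model. Relevance then holds because a model of $P_V$ extends to $P$ by making all other atoms true. But that semantics never concludes that an atom is false. One wants to stay as close to the stable models as the properties permit.

**Example 1 (Two programs with one stable model each).** Let $E_1$ be
$$a\leftarrow \mathit{not}\ b\qquad b\leftarrow \mathit{not}\ c\qquad c\leftarrow \mathit{not}\ d\qquad d\leftarrow \mathit{not}\ a\qquad b\leftarrow \mathit{not}\ d$$
and let $E_2$ be
$$a\leftarrow \mathit{not}\ b\qquad b\leftarrow \mathit{not}\ a,\mathit{not}\ b.$$
Their only stable models are $\{b,d\}$ and $\{a\}$ respectively. In both, the WFM leaves every atom undefined and no atom is a classical consequence. Under the properties below, $E_1$ can keep its stable model as its only model, while $E_2$ cannot.

### 2.1 Intuitively Desired Semantics

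In reasoning by hypotheses, whatever has not been refuted may be assumed. Conclusions should survive such assumptions, since otherwise stored answers must be recomputed whenever a hypothesis is made.

This suggests a test for a proposed set of conclusions. Grant every literal that the conclusions do not refute, and look at the models that can be derived with this help. All of them should agree with the conclusions. We shall see that a largest set of conclusions passing this test always exists.

### 2.2 Desirable Formal Properties

**Definition 5 (Semantics and conclusions).** A *semantics* assigns a set $Sem(P)$ of 3-valued models to every program, or to every finite program. It is *2-valued* if all of these are classical models. If $Sem(P)\neq\emptyset$, then $Con(P)$ denotes the smallest interval containing all of them. The *conclusions* are the literals true in $Con(P)$. One semantics is *at least as strong* as another if it always draws all the conclusions of the other.

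**Definition 6 (Properties).** Each condition ranges over all programs on which the semantics is defined.

- *Existence:* $Sem(P)\ne\emptyset$.
- *Conservativity:* every stable model of $P$ lies in $Con(P)$.
- *Relevance:* $Con(P_V)=Con(P)|_V$ for every self-contained $V$.
- *Cumulativity:* if the atom $a$ is true in $Con(P)$, then $Con(P\cup\{a\})=Con(P)$.
- *Rationality:* if the atom $a$ is not false in $Con(P)$, then $Con(P\cup\{a\})\subseteq Con(P)$.

The first four are the aims of [12], stated for conclusions of both signs. The last three come from Dix [8,9]. We also use two stronger forms. A semantics is *rational for sets* if any set of non-false atoms may be assumed at once. A 2-valued semantics is *model-wise relevant* if $Sem(P_V)=\{M\cap V:M\in Sem(P)\}$.

## 3 Syntactic Transformations

Our last requirement is that two routine rewritings leave the conclusions unchanged. Both are variants of transformations studied in [4,9].

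**Definition 7 (Derived rule).** A rule $a\leftarrow B,\mathit{not}\ N$ over $A$ is *derived* from $P$ if $a\in D_P(B,A\setminus N)$.

Tautologies and subsumed rules are examples. Adding derived rules does not change $D_P$, because $N\cap Y=\emptyset$ implies $a\in D_P(B,Y)$.

We reserve a supply of *auxiliary* atoms, from which fresh ones can always be taken. Infinitely many other atoms are *ordinary*.

**Definition 8 (Unfolding abbreviations).** A set $C\subseteq A$ of auxiliary atoms is a set of *abbreviations* if none of its members occurs under negation, or in the body of a rule with head in $C$. To *unfold* $C$, replace each body occurrence of each $c\in C$ by the body of a rule for $c$, in all possible ways. The rules for $C$ are kept. Deleting them as well gives a program $P^-$ with atoms $A\setminus C$.

**Definition 9 (Adequate semantics).** A semantics is *invariant* if $Con(P)$ is unchanged by adding a set of derived rules and by unfolding a set of abbreviations. It is *adequate* if it is invariant and has Existence, Conservativity, Relevance and Cumulativity.

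**Lemma 1 (Effect of unfolding).** Let $C$ be a set of abbreviations, let $V=A\setminus C$, and put $K^+=D_P(K,K)$ for $K\subseteq V$.

(a) For $X\subseteq V$, the set $D_P(X,Y)$ consists of $Z=D_{P^-}(X,Y\cap V)$ and of those $c\in C$ that have a rule $c\leftarrow B,\mathit{not}\ N$ with $B\subseteq Z$ and $N\cap Y=\emptyset$.

(b) If $M$ is a model of $P$, then $M\cap V$ is a model of $P^-$ and $(M\cap V)^+\subseteq M$. If $K$ is a model of $P^-$, then $K^+$ is a model of $P$ and $K^+\cap V=K$.

*Proof.* (a) The set described is contained in $D_P(X,Y)$, since unfolded rules are derived. It is closed under the rules for $C$ by construction. If any other rule applies to it, then one of that rule's unfoldings applies to $Z$, so the head is in $Z$.

(b) No atom of $C$ is negated, so $D_P(X,Y)$ depends on $Y$ only through $Y\cap V$. Hence $(M\cap V)^+=D_P(M\cap V,M)\subseteq M$, and by (a) the set $M\cap V$ is a model of $P^-$. For $K$, part (a) gives $K^+\cap V=K$. Then $D_P(K^+,K^+)=D_P(K^+,K)=K^+$. ∎

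A program and its unfolding have the same $P^-$ and the same rules for $C$. By (a), they have the same $\Gamma$. Both rewritings therefore preserve the stable models and the WFM. Together with [8,9], this shows that the well-founded semantics is adequate and rational.

## 4 Core Semantics

### 4.1 Granting Hypotheses

**Definition 10 (Justified model).** An interval $I=[T,U]$ *justifies* a model $M$ of $P$ if
$$M\subseteq D_P(U,T\cap M).$$

In words, $M$ can be derived from its own default literals together with the literals that are not false in $I$.

**Lemma 2 (Basic facts on justification).**

(a) If $I\subseteq J$, then $J$ justifies every model that $I$ justifies.

(b) Every interval justifies every stable model.

(c) $[T,U]$ justifies every model contained in $U$.

(d) $D_P(U,T)$ is a model, and $[T,U]$ justifies it.

*Proof.* Parts (a)–(c) follow from the monotonicity properties of $D_P$. For (d), let $X=D_P(U,T)$. As $T\subseteq X$, we have $D_P(X,X)\subseteq D_P(X,T)=X$ and $T\cap X=T$. ∎

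The construction rests on the next lemma. It holds even for intervals that contradict each other.

**Lemma 3 (Any two intervals justify a common model).** For all intervals $I_1,I_2$ there is a model $M(I_1,I_2)$ justified by both. For finite $P$ it is computable in polynomial time.

*Proof.* Let $I_i=[T_i,U_i]$. The map
$$X\mapsto D_P\big(U_1,\ T_1\cap D_P(U_2,T_2\cap X)\big)$$
is monotone. Let $X_1$ be its least fixed point, and define $X_2$ so that
$$X_1=D_P(U_1,T_1\cap X_2),\qquad X_2=D_P(U_2,T_2\cap X_1).$$
Put $M=X_1\cap X_2$. Since $T_i\subseteq U_i\subseteq X_i$, these equations say that $X_i=D_P(U_i,T_i\cap M)$ for $i=1,2$.

Suppose the body of $a\leftarrow B,\mathit{not}\ N$ is true in $M$. Then $B\subseteq X_i$ and $N\cap T_i\cap M=\emptyset$, so $a\in X_i$ for both $i$. Thus $M$ is a model. It is justified by $I_i$ because $M\subseteq X_i$. For finite $P$, the fixed point is reached within $|A|$ iterations. ∎

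### 4.2 Definition

**Definition 11 (Sealed interval, Core).** An interval is *sealed* for $P$ if it contains every model that it justifies. $Core(P)$ is the intersection of all sealed intervals. The *Core models* of $P$ are its models in $Core(P)$. They form the set $CM(P)$.

By Lemma 2(d), every sealed $[T,U]$ satisfies
$$D_P(U,T)=U.\tag{1}$$

**Theorem 1 (Every program has a Core model).** $Core(P)$ is a sealed interval $[T^*,U^*]$. The set $U^*$ is a Core model, and $T^*$ is the intersection of all Core models.

*Proof.* The interval $[\emptyset,A]$ is sealed. If $[T_1,U_1]$ and $[T_2,U_2]$ are sealed, the model of Lemma 3 lies in both, so $T_1\subseteq U_2$. Hence the union $T^*$ of the lower ends of sealed intervals is contained in the intersection $U^*$ of their upper ends, and $Core(P)=[T^*,U^*]$.

By Lemma 2(a), a model justified by this interval lies in every sealed interval. So $Core(P)$ is sealed, and $U^*$ is a model by (1) and Lemma 2(d).

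Let $T'$ be the intersection of the Core models. The interval $[T',U^*]\subseteq Core(P)$ justifies only Core models and contains them all. It is therefore sealed, and $T'=T^*$. ∎

Thus $Con(P)=Core(P)$ for the semantics $CM$. By Lemma 2(c), the Core models are exactly the models justified by $Core(P)$.

**Example 2 (The programs of Example 1).** Suppose $\{b,d\}$ justifies a model $M$ of $E_1$. By the last rule, $M$ contains $b$ or $d$. If $b\in M$, then $a$ is not derivable, so $a\notin M$ and $d\in M$. If $d\in M$, then $c$ is not derivable, so $c\notin M$ and $b\in M$. Hence $M=\{b,d\}$, and this is the only Core model.

In $E_2$, the stable model $\{a\}$ justifies the model $\{b\}$, because $b\in D_{E_2}(\{a\},\emptyset)$. So $\{a\}$ is not sealed.

### 4.3 Properties

**Lemma 4 (Programs that agree on a sealed interval).** Let $P$ and $Q$ have the same atoms, and let $I$ be sealed for both. If $D_P(X,Y)=D_Q(X,Y)$ for all $X,Y\in I$, then $CM(P)=CM(Q)$.

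*Proof.* The two programs have the same models in $I$. Let $J=[T,U]\subseteq I$. Any model $M$ that $J$ justifies in either program lies in $I$, and then so do $U$ and $T\cap M$. Thus $J$ justifies the same models in both programs. They therefore have the same sealed subintervals of $I$, and so the same Core. ∎

The *Remainder* $\widehat P$ of a finite program results from deleting the rules with a body literal false in the WFM, and the body literals true in the WFM. It has the same WFM as $P$ [5].

**Theorem 2 (Core semantics keeps the stable models and complies with the WFM).** Every stable model is a Core model, and every Core model lies in the WFM. For finite $P$, $CM(P)=CM(\widehat P)$.

*Proof.* The first claim is Lemma 2(b).

For the second we show that $[T_w,U_w]$ is sealed. Let it justify $M$, and put $Y=T_w\cap M$. Then $U_w=\Gamma(T_w)\subseteq\Gamma(Y)$, so $M\subseteq D_P(U_w,Y)=\Gamma(Y)$. It follows that
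$$\Gamma^2(Y)\subseteq\Gamma(U_w)\cap\Gamma(M)\subseteq T_w\cap M=Y.$$
As $T_w$ is the least prefixed point of $\Gamma^2$, we get $Y=T_w$. Hence $T_w\subseteq M\subseteq\Gamma(T_w)=U_w$.

For the third claim, take $X,Y\in[T_w,U_w]$. By (1), derivations from $X$ relative to $Y$ stay inside $U_w$ in both programs. So the deleted rules never apply, and the deleted literals always hold. Lemma 4 gives the claim. ∎

### 4.4 Relevance

**Lemma 5 (Justified models restrict and extend).** Let $V$ be self-contained. The models of $P_V$ justified by $I|_V$ are exactly the restrictions to $V$ of the models of $P$ justified by $I$.

*Proof.* We have $D_P(X,Y)\cap V=D_{P_V}(X\cap V,Y\cap V)$, so justified models restrict to justified models.

Conversely, let $I=[T,U]$, and let $I|_V$ justify the model $K$ of $P_V$. Put
$$Y=(T\cap K)\cup(T\setminus V),\qquad Z=D_P(U,Y),\qquad M=K\cup(Z\setminus V).$$
Then $M\subseteq Z$ and $T\cap M=Y$, so it remains to check that $M$ is a model. Rules with head in $V$ hold because $K$ is a model of $P_V$. If another rule $a\leftarrow B,\mathit{not}\ N$ has its body true in $M$, then $B\subseteq Z$ and $N\cap Y=\emptyset$. Hence $a\in Z\setminus V\subseteq M$. ∎

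**Theorem 3 (Core semantics is model-wise relevant).** For every self-contained $V$, $Core(P_V)=Core(P)|_V$ and $CM(P_V)=\{M\cap V:M\in CM(P)\}$.

*Proof.* By Lemma 5, $Core(P)|_V$ is sealed for $P_V$. By the same lemma, if $[T,U]$ is sealed for $P_V$, then $[T,U\cup(A\setminus V)]$ is sealed for $P$. These two facts give the first equality. Lemma 5 with $I=Core(P)$ gives the second. ∎

### 4.5 Cumulativity and Rationality

**Theorem 4 (Core semantics is cumulative and rational for sets).** Let $Core(P)=[T^*,U^*]$. If $H\subseteq U^*$, then $CM(P\cup H)\subseteq CM(P)$. If $H\subseteq T^*$, the two sets are equal.

*Proof.* We have $D_{P\cup H}(X,Y)=D_P(X,Y)$ whenever $H\subseteq X$, and every model of $P\cup H$ is a model of $P$. So $Core(P)$ is sealed for $P\cup H$ when $H\subseteq U^*$, which gives the inclusion. When $H\subseteq T^*$, apply Lemma 4 with $I=Core(P)$. ∎

### 4.6 Invariance

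In this subsection, $C$, $V$, $P^-$ and $K^+$ are as in Lemma 1.

**Lemma 6 (Justification and abbreviations).**

(a) If $I|_V$ justifies the model $K$ of $P^-$, then $I$ justifies the model $K^+$ of $P$.

(b) For an interval $J=[T,U]$ over $V$, put $J^+=[T,D_P(U,T)]$. If $J^+$ justifies the model $M$ of $P$, then $M\subseteq D_P(U,T\cap M)$, and $J$ justifies the model $M\cap V$ of $P^-$.

*Proof.* (a) Let $I=[T,U]$ and $Y=T\cap K^+$. Then $Y\cap V=T\cap K$, and Lemma 1(a) gives $K\subseteq D_P(U,Y)$. Hence
$$K^+=D_P(K,K^+)\subseteq D_P(K,Y)\subseteq D_P(U,Y).$$

(b) Since $D_P(U,T)\subseteq D_P(U,T\cap M)$, we have
$$M\subseteq D_P(D_P(U,T),T\cap M)=D_P(U,T\cap M).$$
Now apply Lemma 1. ∎

**Theorem 5 (Core semantics is invariant).** Neither adding derived rules nor unfolding abbreviations changes $Core(P)$. Moreover, $M\in CM(P)$ implies $M\cap V\in CM(P^-)$, and $K\in CM(P^-)$ implies $K^+\in CM(P)$.

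*Proof.* The Core depends only on $D_P$, which settles the case of derived rules.

Let $Core(P)=[T^*,U^*]$ and $J=Core(P^-)=[T,U]$. By Lemma 6(a), $Core(P)|_V$ is sealed for $P^-$, so it contains $J$.

If $J^+$ justifies $M$, then Lemma 6(b) gives $M\cap V\in J$. Thus $T\subseteq M$, and the same lemma gives $M\subseteq D_P(U,T)$. So $J^+$ is sealed and contains $Core(P)$. By (1) and Lemma 1(a), $J^+|_V=J$. Hence $Core(P)|_V=J$, and the claims about models follow from Lemmas 1(b) and 6(a).

By (1), $U^*=D_P(U^*,T^*)\supseteq D_P(U,T)$, so $U^*=D_P(U,T)$. By Theorem 1 and Lemma 1(b),
$$T^*=\bigcap\{K^+:K\in CM(P^-)\}.$$
By Lemma 1(a), both expressions depend only on $P^-$ and the rules for $C$. Unfolding changes neither. ∎

Theorems 1–5 show that the Core semantics is adequate and rational on all programs.

### 4.7 Optimality

We now show that the test of Definition 11 is forced. The proof places a justified model behind rules that are redundant until one auxiliary atom is assumed. Once it is assumed, the model becomes stable.

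**Theorem 6 (Core semantics is the strongest adequate rational semantics on finite programs).** Let $Sem$ be adequate and rational, whether 2-valued or not. For every finite $P$, the interval $Con(P)$ is sealed, and so
$$Core(P)\subseteq Con(P).$$
If $Sem$ is defined on all programs and is rational for sets, this holds for every $P$.

*Proof.* Let $Con(P)=[T,U]$ justify the model $M$. We must show that $M\in[T,U]$. The literals not false in $[T,U]$ form the set
$$L=U\cup\{\mathit{not}\ a:a\in A\setminus T\}.$$
Suppose first that $P$ is finite, and list $L$ as $\ell_1,\dots,\ell_m$. Take fresh auxiliary atoms $c,e$, and put
$$P_j=P\cup\{c\leftarrow\ell_{j+1},\dots,\ell_m\}\qquad(0\le j\le m).$$

*Step 1: $c$ is not false in $Con(P_0)$.* It is a fact of $P_m$, so it is not false in $Con(P_m)$. It therefore suffices to show that if $c$ is false in $Con(P_{j-1})$, then it is false in $Con(P_j)$. Let
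$$R=P\cup\{\,e\leftarrow\ell_j;\quad c\leftarrow e,\ell_{j+1},\dots,\ell_m\,\}.$$
Unfolding $e$ gives $P_{j-1}\cup\{e\leftarrow\ell_j\}$. By Invariance and Relevance, $c$ is false in $Con(R)$.

By Relevance, $\ell_j$ is not false in $Con(R)$. So some member of $Sem(R)$ does not make $\ell_j$ false, and that member does not make $e$ false. By Rationality, $c$ is false in $Con(R\cup\{e\})$.

Now unfold $e$ in $R\cup\{e\}$ and restrict to $A\cup\{c\}$. The result is $P_j$ together with the derived rule $c\leftarrow\ell_j,\dots,\ell_m$. So $c$ is false in $Con(P_j)$.

*Step 2: assuming $c$ makes $M$ stable.* Let
$$Q=P_0\cup\{\,x\leftarrow c,\mathit{not}\,(A\setminus M)\ :\ x\in M\,\}.$$
Unfolding $c$ turns the new rules into
$$x\leftarrow U,\ \mathit{not}\,\big(A\setminus(T\cap M)\big)\qquad(x\in M).$$
These are derived rules, because $M\subseteq D_P(U,T\cap M)$. Hence $Con(Q)=Con(P_0)$. By Step 1 and Rationality,
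$$Con(Q\cup\{c\})\subseteq Con(P_0).\tag{2}$$

The set $M\cup\{c\}$ is a model of $Q\cup\{c\}$. All its atoms are derived by the fact $c$ and the new rules, so it is a stable model. By Conservativity and (2), it lies in $Con(P_0)$. By Relevance, $M\in[T,U]$.

*Arbitrary programs.* For each $\ell\in L$, take a fresh auxiliary atom $c_\ell$, and let $C$ be the set of these atoms. Every $x\in M$ has a finite derivation in $D_P(U,T\cap M)$. So there are finite sets $L_x\subseteq L$ and $N_x\subseteq A\setminus M$ such that $x\leftarrow L_x,\mathit{not}\ N_x$ is derived. Let $Q$ consist of $P$ and the rules
$$c_\ell\leftarrow\ell\quad(\ell\in L),\qquad x\leftarrow\{c_\ell:\ell\in L_x\},\mathit{not}\ N_x\quad(x\in M).$$
By Invariance and Relevance, $Con(Q)|_A=[T,U]$. No $\ell\in L$ is false in $Con(Q)$, so no $c_\ell$ is. Rationality for sets gives $Con(Q\cup C)\subseteq Con(Q)$. Since $M\cup C$ is a stable model of $Q\cup C$, we again get $M\in[T,U]$. ∎

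**Theorem 7 (Core semantics adds only unavoidable models).** Let $Sem$ be 2-valued, adequate, rational and model-wise relevant. For every finite $P$, $Sem(P)$ is the set of all models in a sealed interval. In particular, $CM(P)\subseteq Sem(P)$.

*Proof.* By Theorem 6, it suffices to show that each model $M\in Con(P)$ belongs to $Sem(P)$. Suppose it does not. For a fresh atom $q$, let
$$P'=P\cup\{\,q\leftarrow K,\mathit{not}\,(A\setminus K)\ :\ K\in Sem(P)\,\}.$$
By model-wise relevance, $q$ is true in $Con(P')$. No new body is true in $M$, so $M$ is a model of $P'$. By Relevance and Lemma 2(c), $Con(P')$ justifies $M$. But $Con(P')$ is sealed by Theorem 6, and $q\notin M$. This is a contradiction. ∎

Minimality of models cannot be kept under these assumptions. The even loop $a\leftarrow\mathit{not}\ b$, $b\leftarrow\mathit{not}\ a$ must receive the model $\{a,b\}$, since any interval containing both stable models contains it.

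### 4.8 Dropping Rationality

Rationality was not among the aims of [12]. One consequence of optimality does not need it.

**Theorem 8 (The finite programs that can have a single model).** Let $P$ be finite and let $K$ be a model of $P$. The following are equivalent:

1. some adequate semantics has $Sem(P)=\{K\}$;
2. $K$ justifies no model other than itself;
3. $CM(P)=\{K\}$.

*Proof.* Condition 2 says that $[K,K]$ is sealed, so it implies 3. Condition 3 implies 1 because $CM$ is adequate.

Assume 1, and let $K$ justify $M$. Define $P_0$ and $Q$ as in the finite case of Theorem 6, with $T=U=K$. By Relevance, the body of the rule for $c$ is true in every member of $Sem(P_0)$. So $c$ is true in $Con(P_0)=Con(Q)$. Now (2) follows from Cumulativity, and the rest of Step 2 gives $M=K$. ∎

With Example 2, this proves the claim made in Example 1. For Theorem 6 itself, rationality is indispensable.

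**Theorem 9 (There is no strongest adequate semantics).** Even on finite programs, no adequate semantics is at least as strong as all the 2-valued, model-wise relevant, adequate ones.

*Proof.* Fix an ordinary atom $h$. If $h\in A_P$, call $K$ a *witness* for $P$ when $K\in CM(P\cup\{h\})$ and every model of $P$ justified by $K$ contains $h$. Programs with $h\notin A_P$ have no witness. Define
$$Sem_h(P)=\begin{cases}CM(P\cup\{h\})&\text{if $P$ has a witness,}\\ CM(P)&\text{otherwise.}\end{cases}$$
We check that $Sem_h$ is adequate and model-wise relevant. Existence is clear.

*Conservativity.* A witness justifies every stable model of $P$. That model then contains $h$, and so is stable for $P\cup\{h\}$.

*Relevance.* Let $V$ be self-contained. If $h\notin V$, then by Theorem 3 both cases of the definition restrict to $CM(P_V)=Sem_h(P_V)$. If $h\in V$, then Theorem 3 and Lemma 5 show that $P$ has a witness iff $P_V$ has one. Theorem 3 then applies in either case.

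*Invariance.* Derived rules change nothing in the definition. Let $C$ be a set of abbreviations, so that $h\notin C$. If $K$ is a witness for $P$, then $K\setminus C$ is one for $P^-$, by Theorem 5 and Lemma 6(a). If $K$ is a witness for $P^-$, then $K^+$ is one for $P$, by Theorem 5 and Lemmas 2(a) and 6(b). So $P$ and its unfolding fall under the same case, and Theorem 5 applies.

*Cumulativity.* Let $a$ belong to every member of $Sem_h(P)$.

Suppose $P$ has a witness $K$. By Theorem 4, $CM(P\cup\{h,a\})=CM(P\cup\{h\})$. Since $a\in K$, any model that $K$ justifies in $P\cup\{a\}$ is justified by $K$ in $P$. So $K$ is a witness for $P\cup\{a\}$, and the models are unchanged.

Suppose $P$ has no witness. Then $CM(P\cup\{a\})=CM(P)$, and we must show that $P\cup\{a\}$ has no witness either. Assume that $K$ is one. By Lemma 3, some Core model of $P\cup\{a\}$ is justified by $K$, and so contains $h$. Hence $h$ is not false in $Core(P)$. Two applications of Theorem 4 give
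$$K\in CM(P\cup\{h,a\})=CM(P\cup\{h\})\subseteq CM(P).$$
Every model of $P$ justified by $K$ is therefore a Core model, and contains $a$. It is then a model of $P\cup\{a\}$ justified by $K$, and contains $h$. So $K$ is a witness for $P$, a contradiction.

*The separating program.* Take ordinary atoms $a_0,\dots,a_4$, with indices modulo 5. Let $E_3$ consist of the rules
$$a_{i+1}\leftarrow\mathit{not}\ a_i,\qquad a_{i+2}\leftarrow\mathit{not}\ a_i\qquad(0\le i\le4).$$
Its models are $A$ and the sets $M_i=A\setminus\{a_i\}$. The models justified by $M_i$ are $M_i$, $M_{i-1}$ and $M_{i-2}$.

In $E_3\cup\{a_0\}$, each of $M_1,\dots,M_4$ justifies another of these four. So the upper end of its Core is $A$, and $M_3$ is a Core model. The models of $E_3$ justified by $M_3$ all contain $a_0$. Thus $Sem_{a_0}$ concludes $a_0$ from $E_3$. By symmetry, $Sem_{a_i}$ concludes $a_i$.

A semantics at least as strong as these five would give $E_3$ the single model $A$. But $A$ justifies every model, so by Theorem 8 that semantics is not adequate. ∎

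### 4.9 Complexity

A language is in $S_2^P$ if it has a polynomial-time verifier that reads two certificates of polynomial length, with the following property. On positive instances, some first certificate is accepted against every second one. On negative instances, some second certificate defeats every first one.

This class contains NP, is closed under polynomial-time Turing reductions, and lies in $\Sigma_2^P\cap\Pi_2^P$ [13]. It also lies in $\mathrm{ZPP}^{\mathrm{NP}}$ [6].

**Theorem 10 (Brave and Cautious Reasoning are in $S_2^P$).** Given a finite program and a set of literals, deciding whether some Core model satisfies the set is in $S_2^P$. So is deciding whether all Core models do.

*Proof.* Let $n=|A|\geq 1$. It suffices to decide in $S_2^P$ whether a literal $\ell$ is true in $Core(P)$. Then $2n$ such queries determine the Core, and one NP query answers the question.

Say that a model *refutes* an interval $I$ if it is justified by $I$ and lies outside $I$. This can be checked in polynomial time.

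The first certificate is an interval $I$. The second is a list of models and intervals. The verifier accepts iff $\ell$ is true in $I$, no listed model refutes $I$, and neither $M(I,J)$ nor $M(J,I)$ refutes $I$ for any listed interval $J$. If $\ell$ is true in $Core(P)$, the certificate $I=Core(P)$ is always accepted.

Suppose $\ell$ is not true in $Core(P)$. Then it is true in no sealed interval. We build a list in rounds. Let $\mathcal F\neq\emptyset$ be the set of intervals still accepted against the current list. There are two cases.

*Case 1: some atom is true in at least $|\mathcal F|/(2n)$ members of $\mathcal F$ and false in at least $|\mathcal F|/(2n)$ members.* For $I$ in the first group and $J$ in the second, the model $M(I,J)$ refutes $I$ or $J$. By averaging, listing one suitable interval from one group eliminates at least half of the other group.

*Case 2: there is no such atom.* Give each atom a value contradicted by fewer than $|\mathcal F|/(2n)$ members. The resulting set $X$ lies in more than half of the members of $\mathcal F$.

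Start with $J_0=[X,X]$. While $J_i$ is not sealed, list a model $K_i$ refuting it, and let $J_{i+1}$ be the smallest interval containing $J_i$ and $K_i$. Each step makes another atom undefined, so a sealed $J_k$ is reached with $k\le n$.

If $X\in I\in\mathcal F$, then $J_0\subseteq I$. Also $J_k\not\subseteq I$, because $\ell$ is true in $I$. So for some $i$ we have $J_i\subseteq I$ and $K_i\notin I$. By Lemma 2(a), $K_i$ refutes $I$.

Each round lists at most $n$ items and eliminates at least a fraction $1/(4n)$ of $\mathcal F$. There are $3^n$ intervals, so $O(n^2)$ rounds suffice. ∎

Neither task is therefore hard for $\Sigma_2^P$ or $\Pi_2^P$ unless the polynomial hierarchy collapses.

Cautious Reasoning is coNP-hard for every 2-valued semantics with Existence and Conservativity. Given a CNF formula, guess its variables with even loops and derive an atom $u$ from each violated clause. If the formula is unsatisfiable, every model contains $u$. Otherwise some stable model omits it.

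### 4.10 Comparisons

The question and the use of positive hypotheses come from Pinto and Pereira [12]. Abrantes and Pereira [1] analyse two families of extensions of the stable models, including variants that regain properties lost by MH. Theorems 6–9 concern all semantics with the stated properties, however they are constructed. Unlike MH, the Core semantics keeps every model inside the WFM and does not minimize hypotheses.

The closest earlier work is Dix's classification [8,9]. He proved that his well-behaved semantics all extend the well-founded semantics, which bounds them from below. He also conjectured that certain rational extensions are determined by their abstract properties. One of these is WFS$^+$, which, like Schlipf's semantics [14], adds classical reasoning by cases. Counterexamples to some conjectures about well-behaved semantics appear in [10].

Theorem 6 gives a bound from above, and we know of no earlier result of this kind. WFS$^+$ does not attain the bound: it concludes nothing from $E_1$, where the Core is 2-valued. Our properties are not identical to Dix's, since we require Conservativity, taken from [12], and invariance under derived rules.

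Semi-equilibrium models [2] agree with the stable models whenever these exist, and so give up Relevance. Resource-based answer sets [7] always exist and are relevant, but they need not be classical models of the program.

Two ideas are borrowed. A sealed interval is analogous to a dominant set in voting theory, where the least such set is the top cycle [15], characterized axiomatically by Bordes [3]. Step 2 of Theorem 6 generalizes the familiar examples in which storing a lemma creates a new stable model [8].

## 5 Conclusions and Future Work

For finite programs, and for invariant and rational semantics, there is one best way to obtain existence, relevance and cumulativity while keeping the stable models. The Core semantics draws every conclusion that these properties allow. Under model-wise relevance, its models are those that every 2-valued solution must accept. Without rationality no strongest solution exists, but the Core still determines which finite programs can have a single model.

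Three questions are left open. The semantics used in Theorem 9 each favour a named ordinary atom, and we do not know whether a strongest adequate semantics exists among those unaffected by renaming. We have not settled whether an adequate semantics can use minimal models only. The exact complexity of Cautious Reasoning with the Core semantics, which is coNP-hard and in $S_2^P$, also remains to be found.
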